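# Bounding tKDC Query Cost under a Margin Condition via Best-First Ordering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Thresholded kernel density classification (tKDC) decides whether a kernel density estimate exceeds a threshold by refining bounds along a k-d tree. The main theorem of Gan and Bailis states that a random query on $n$ points in $d$ dimensions has expected cost $O(n^{(d-1)/d})$ for $d>1$ and $O(\log n)$ for $d=1$. We give a short proof under the premises of their analysis: a fixed Lipschitz kernel, boxes whose widths halve every $d$ levels, a margin condition at the threshold, and unit cost per visited node. The proof uses one observation about the order of traversal, followed by two sums. It needs the halving only on average and gives an explicit constant. Separately, we show that at zero tolerance the theorem is false without a margin condition.

## 1. INTRODUCTION

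Outlier detection and contour plotting often need only one bit of a density estimate: whether it lies above a threshold. The tKDC algorithm of Gan and Bailis [10] narrows an interval around the estimate and stops when the threshold falls outside it. A query deep inside a cluster may stop almost immediately, while a query on the contour itself may read the whole dataset.

Theorem 1 of [10] says that the average query is nevertheless sublinear. Its argument divides queries into near and far classes, compares tKDC with a stricter algorithm, compares training sets of sizes $n$ and $2n$, and solves a recurrence. Both comparisons are made informally.

In this paper, we show that these four steps can be omitted. We follow the actual traversal on one fixed tree and use two observations.

First, tKDC visits nodes in decreasing order of their uncertainty. After $k$ steps, its interval is therefore no wider than the total uncertainty outside *any* $k$ nodes. Choosing the top levels of the tree gives width $O(k^{-1/d})$.

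Second, a query continues only while its density is within that width of the threshold. Under a margin condition this has probability $O(k^{-1/d})$, and summing over $k$ gives both cases of the theorem.

Our contributions are:

- A complete proof of the runtime theorem under the premises used in [10], including its refined dependence on the threshold.
- A verification of those premises for tKDC's own splitting rule, given a fixed Gaussian kernel, a positive Lipschitz density on a cube, and almost any threshold.
- A counterexample when the margin condition is omitted, and an extension to Scott's bandwidth rule for midpoint trees under margin, density, and moment conditions.

Section 2 fixes the setting, and Section 3 contains the entire proof. Section 4 and the appendices go beyond the original analysis by examining its premises. Section 5 discusses earlier work, and Section 6 concludes.

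## 2. BACKGROUND AND TASK STATEMENT

### 2.1 Density Classification

Fix the dimension $d$, a training set $X\subset\mathbb R^d$ of $n$ points, a kernel $K$, and a threshold $t$. Given a query $x$ drawn from a distribution $D$, the task is to compare $t$ with

$$f(x)=\frac1n\sum_{y\in X}K(x-y).$$

**Index.** The points are stored in a k-d tree. Each internal node has two nonempty children and each leaf holds $O(1)$ points, so there are fewer than $2n$ nodes. A node $v$ records its number of points $n_v$ and their bounding box $B_v$. These confine its contribution to $f(x)$ to an interval of length

$$g(v)=\frac{n_v}{n}\Big(\max_{z\in B_v}K(x-z)-\min_{z\in B_v}K(x-z)\Big),$$

which we call the *gap* of $v$.

**Traversal.** The algorithm [10, Algorithm 2] starts with the root in a queue. A *step* removes a queued node of largest gap. If the node is internal, its children are inserted. If it is a leaf, its contribution is evaluated exactly. The algorithm thus maintains bounds satisfying

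$$f_l\le f(x)\le f_u,\qquad f_u-f_l=\sum_{v\text{ in the queue}}g(v).\tag{1}$$

It stops when $t\notin[f_l,f_u]$ or the queue is empty. As in [10, Appendix A], we use a single threshold, tolerance $\varepsilon=0$, and no grid cache. A positive tolerance or the cache can only shorten a traversal.

**Cost.** Let $N<2n$ be the number of steps. We charge $O(1)$ per step, in agreement with [10], where a complete traversal costs $O(n)$. Section 4.2 discusses queue overhead.

### 2.2 Premises

The theorem in [10] lists no hypotheses, but its proof uses three properties with constants independent of $n$. We state them explicitly.

**(K) Kernel.** $K$ is $L$-Lipschitz.

This is the estimate in [10] that precision is proportional to box width. It holds for every fixed Gaussian kernel.

**(H) Halving.** For every $j\ge0$,

$$\sum_{v\text{ at depth }j}\frac{n_v}{n}\operatorname{diam}B_v\le W2^{-j/d}.$$

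The analysis in [10] takes every side of every box to halve in $d$ levels. This implies (H), with $W$ equal to twice the diameter of the root box.

**(M) Margin.** For every $s>0$,

$$\Pr_{x\sim D}\big[\,|f(x)-t|\le s\,\big]\le Ms.$$

The analysis in [10] takes the distribution function $q$ of the query's density to be independent of $n$, with a finite derivative $q'(t)$. Since $0\le q\le1$, this implies (M).

## 3. RUNTIME ANALYSIS

**Theorem 1.** *Under (K), (H), and (M), a query drawn from $D$ satisfies*

$$\mathbb E N\le 4dLWM\sum_{k=1}^{2n}k^{-1/d}.$$

*Its expected cost is therefore $O(n^{(d-1)/d})$ for $d>1$ and $O(\log n)$ for $d=1$.*

### 3.1 Best-First Ordering

**Lemma 1.** *Suppose a query takes a $k$-th step, and let $S$ be any set of fewer than $k$ nodes. Just before that step,*

$$|f(x)-t|\le f_u-f_l\le\sum_{v\notin S}g(v).$$

*Proof.* The query has not stopped, so both $f(x)$ and $t$ lie in $[f_l,f_u]$. This is the first inequality.

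A child has fewer points than its parent and its box lies inside the parent's, so its gap is no larger. Every node not yet removed is in the queue or descends from a queued node. Hence the $k-1$ removed nodes have the $k-1$ largest gaps in the whole tree. The remaining nodes thus have total gap at most $\sum_{v\notin S}g(v)$. They include the queue, so (1) gives the second inequality. □

### 3.2 Bounding the Cost

*Proof of Theorem 1.* By (K) and (H), the gaps at depth $i$ sum to at most $LW2^{-i/d}$. Given $k$, put $j=\lfloor\log_2k\rfloor$ and let $S$ consist of the nodes of depth less than $j$. Then $|S|<2^j\le k$. By Lemma 1, $N\ge k$ implies

$$|f(x)-t|\le f_u-f_l\le LW\sum_{i\ge j}2^{-i/d}\le4dLW\,k^{-1/d},\tag{2}$$

where we used $2^{-j/d}\le2k^{-1/d}$ and $1-2^{-1/d}\ge 1/(2d)$. By (M),

$$\mathbb E N=\sum_{k=1}^{2n}\Pr[N\ge k]\le4dLWM\sum_{k=1}^{2n}k^{-1/d}.\qquad\square$$

### 3.3 Consequences

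**Threshold dependence.** In the setting of [10], the probability in (M) is $(2q'(t)+o(1))s$ as $s\to0$. Since $\sum k^{-1/d}$ diverges, we may replace $M$ by $2q'(t)+o(1)$ as $n\to\infty$. For $q'(t)>0$, this gives the refined bounds $O(q'(t)n^{(d-1)/d})$ and $O(q'(t)\log n)$ of [10, Appendix A].

**Random training sets.** The bound is linear in $W$, and $N<2n$ always. The same rates therefore hold on average over $X$ if $\mathbb EW=O(1)$ and (M) holds with constant $M$ outside an event of probability $O(1/n)$.

**Positive tolerance.** Suppose the algorithm also stops when $f_u-f_l<\varepsilon t$, where $\varepsilon,t>0$. Then (2) gives $N\le(4dLW/(\varepsilon t))^d$ for every query, using only (K) and (H).

## 4. EVALUATION OF THE PREMISES

The proof of the theorem is now complete. This section addresses four questions about its premises:

1. Can unit cost per step be achieved? (§4.2)
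2. Do the splitting rules satisfy (H)? (§4.3)
3. When does (M) hold? (§4.4)
4. Can (M) be omitted? (§4.5)

### 4.1 Setup

From §4.3 onward, the training points and the query are independent draws from $D$. For a fixed kernel, write $F(z)=\mathbb E_{y\sim D}K(z-y)$.

We use Kiefer's inequality [13]. If $G_m$ is the empirical distribution function of $m$ independent draws from a distribution function $G$ on $\mathbb R^d$, then for all $u>0$,

$$\Pr\big[\sup|G_m-G|>u/\sqrt m\big]\le C_d\,e^{-u^2},\tag{3}$$

where $C_d$ depends only on $d$.

### 4.2 Queue Overhead

Charging for the comparisons in a binary heap multiplies our bound by $O(\log n)$. Rounding the priorities avoids this factor.

Round each gap up to the nearest value $\hat g(v)$ among $2^{-i}g(\text{root})$, for $0\le i\le\lceil2\log_2n\rceil$. Keep one list of queued nodes for each value, as in Dial's bucket queue [8]. Rounded gaps never increase along a path, so the pointer to the first nonempty list moves in one direction. The total time is $O(N+\log n)$.

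Since $g\le\hat g$, Lemma 1 holds with $\hat g$ on its right side. Since $\hat g\le2g+LW/n^2$, only the constant in (2) changes.

### 4.3 Splitting Rules

The *midpoint rule* starts from a smallest axis-parallel cube containing $X$ and bisects along the axes in cyclic order. A cut with an empty side shrinks the current cell without creating a node. For distinct points, this rule satisfies (H) with $W$ equal to twice the cube's diameter. Thus $W=O(1)$ when $D$ has bounded support.

The *trimmed midpoint rule* of tKDC also cycles through the axes. It cuts a node of $m$ points halfway between the order statistics of ranks $\lceil0.1m\rceil$ and $\lceil0.9m\rceil$. Halving for this rule is asserted in [10] without proof. Appendix A proves the following.

**Proposition 1.** *Suppose $D$ has a positive Lipschitz density on $[0,1]^d$. For the trimmed midpoint rule, the least $W$ satisfying (H) has $\mathbb EW=O(1)$.*

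### 4.4 Regular Thresholds

**Proposition 2.** *Let $D$ have a bounded density and let $K$ be a fixed Gaussian kernel. Fix $t>0$ such that $\nabla F\ne0$ on $\{F=t\}$. Then (M) holds with constant $M$ outside an event of probability $O(1/n)$.*

*Proof.* The function $F$ is smooth and vanishes at infinity, so $\{F=t\}$ is compact. Choose $\gamma>0$ and finitely many open cubes covering this set with two properties. On each cube, some partial derivative of $F$ has absolute value at least $2\gamma$. Outside the cubes, $|F-t|\ge2\gamma$.

Let $\varphi_n$ and $\varphi$ be the empirical and true characteristic functions. By Fourier inversion, $f-F$ and its first partial derivatives are uniformly bounded in absolute value by

$$\int(1+|\xi|)\,|\widehat K(\xi)|\,|\varphi_n(\xi)-\varphi(\xi)|\,d\xi.$$

Because $\mathbb E|\varphi_n(\xi)-\varphi(\xi)|^2\le1/n$, this integral has second moment $O(1/n)$. It is therefore at most $\gamma$, except with probability $O(1/n)$.

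Assume this bound and let $s<\gamma$. The set $\{|f-t|\le s\}$ lies in the cubes. In each cube, $f$ has absolute slope at least $\gamma$ along one axis, so the set meets each segment in that direction in length at most $2s/\gamma$. Its volume, and hence its probability, is $O(s)$. Taking $M\ge1/\gamma$ handles $s\ge\gamma$. □

By Sard's theorem, the critical values of a smooth function have measure zero, so almost every $t>0$ qualifies. Propositions 1 and 2 and §3.3 now give a result with neither (H) nor (M) as a hypothesis.

**Corollary 1.** *Let $D$ have a positive Lipschitz density on $[0,1]^d$. Use a fixed Gaussian kernel and trimmed midpoint splits. For almost every fixed $t>0$, the rates of Theorem 1 hold in expectation over the training set and the query.*

### 4.5 Critical Thresholds

**Proposition 3.** *Let $d=1$, let $D$ be uniform on $[-1,1]$, let $K$ be the standard Gaussian, and let $t=F(0)$. At zero tolerance, every splitting rule has $\mathbb EN=\Omega(n^{1/6})$.*

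*Proof.* Put $k=\lfloor n^{1/3}\rfloor$. By (3), with probability tending to one, the empirical distribution function has uniform error at most $n^{-2/5}=o(1/k)$. Assume this event. Integration by parts gives $\sup|f-F|=o(1/k)$.

Consider a query with $|x|\le1/4$ after fewer than $k$ steps. At most $k$ intervals are queued, and $O(k)$ points have been evaluated. Delete from $[1/2,1]$ everything within $r=1/(16k)$ of an endpoint of a queued interval. What remains is a union of $O(k)$ intervals of total length at least $1/4$. It thus contains at least $n/8-o(n)$ unevaluated training points.

For each such point $y$, the interval $[y-r,y+r]$ lies in its queued box. On this interval the slope of $K(x-\cdot)$ is bounded away from zero. Hence both $f_u-f(x)$ and $f(x)-f_l$ are at least $c/k$, for a constant $c>0$.

Since $F'(0)=0$, we have $|f(x)-t|<c/k$ whenever $|x|\le c'k^{-1/2}$, for a small constant $c'$ and large $n$. These queries take at least $k$ steps, so $\mathbb EN=\Omega(\sqrt k)$. □

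## 5. RELATED WORK

**Density Classification.** The algorithm and the theorem are due to Gan and Bailis [10], who build on the tree bounds of Gray and Moore [11]. We keep two ideas from their analysis: box width controls precision, and few queries lie near the threshold. Our contribution is to connect these through Lemma 1. We know of no other proof of their theorem. KARL [5] and QUAD [4] develop different bounding functions for such queries, and Curtin et al. [7] analyze dual-tree algorithms on cover trees.

**Selective Refinement.** The closest precedent for our final sum is Lemma 9 of Elfverson, Hellman, and Målqvist [9]. They bound the expected cost of a threshold comparison by summing the probabilities of further refinement under a Lipschitz distribution function. Their model supplies the cost of reaching each accuracy, whereas (2) derives it from the traversal. Conditions like (M) are standard in level-set estimation [14].

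**Greedy Traversal.** It is well known that best-first search with monotone keys visits nodes in sorted order. Distance browsing [12], for example, relies on this fact. Comparing the $k$ largest terms with a convenient set of $k$ terms is also standard in nonlinear approximation. Rates for adaptive subdivision go back to Birman and Solomjak [3]; see [6] for a survey.

**Tree Geometry.** Bazzani and Dasgupta [2] bound a mass-weighted diameter like that in (H) for median splits. For uniform data, they also control cell shapes by multiplying split ratios close to $1/2$, a device used in Appendix A. The cell count in Appendix B is a packing argument of the kind used in approximate range searching [1].

## 6. CONCLUSION

Under the premises of its original analysis, the tKDC runtime theorem follows from the sorted order of the traversal, a geometric series, and a tail sum. The freedom to choose $S$ in Lemma 1 also accommodates shrinking bandwidths on midpoint trees (Appendix B). We have not established (H) for trimmed midpoint splits on arbitrary distributions, nor analyzed those splits together with a shrinking bandwidth.

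## APPENDIX

## A. TRIMMED MIDPOINT SPLITS

*Proof of Proposition 1.* Condition on the first training point $y$. Let $[0,1]^d=R_0\supset R_1\supset\cdots$ be the cells formed by the cuts on its path, and put $Y=\max_j2^{j/d}\operatorname{diam}R_j$. The least valid $W$ is at most the average of this quantity over the training points. By symmetry, it suffices to show $\mathbb EY=O(1)$ uniformly in $y$.

Let $D_n$ be the empirical measure. Taking the supremum over axis-parallel boxes, define

$$\Delta(R)=\sup_{B\subseteq R}|D_n(B)-D(B)|,\qquad \delta_j=\frac{\Delta(R_j)}{\operatorname{vol}R_j}.$$

**Small discrepancies give regular cells.** Rescale the side of $R_j$ being cut to $[0,1]$. Under $D$ conditioned on $R_j$, that coordinate has a density which lies between positive constants and equals $1+O(\operatorname{diam}R_j)$. Its empirical distribution function has error $O(\delta_j)$. So when $\delta_j$ is below a small constant, the cut is bounded away from $0$ and $1$, and lies within $O(\operatorname{diam}R_j+\delta_j)$ of $1/2$.

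Suppose $\delta_0+\dots+\delta_{j-1}\le c$, for a small constant $c\in(0,1)$. Then the diameters up to depth $j$ decay geometrically, so the deviations of the cuts from $1/2$ have bounded sum. Multiplying the split ratios shows that every side of $R_j$ is within a constant factor $\Lambda\ge1$ of $2^{-j/d}$. Call such a cell *regular*.

**Regularity rarely fails early.** Put

$$Q_j=y+[-\Lambda2^{-j/d},\Lambda2^{-j/d}]^d,\qquad Z_j=\Lambda^d2^j\Delta(Q_j),\qquad\lambda_j=n2^{-j}.$$

If $R_j$ is regular, then $R_j\subseteq Q_j$ and $\delta_j\le Z_j$. Let $J$ be the first index with $Z_0+\dots+Z_J>c$. By induction, every cell on the path of depth at most $J$ is regular. The box $\{y\}$ gives $Z_j\ge1/\lambda_j$, so $\lambda_J\ge1/2$.

Fix $j$ with $\lambda_j\ge1/2$. The number $m$ of other training points in $Q_j$ is binomial with mean $O(\lambda_j)$. Hence both $\sqrt m$ and $m-nD(Q_j)$ have $L^{16}$ norm $O(\sqrt{\lambda_j})$. Given $m$, these points are independent draws from $D$ conditioned on $Q_j$. Apply (3) to them, writing each box as a signed sum of $2^d$ orthants. This gives $\|n\Delta(Q_j)\|_{16}=O(\sqrt{\lambda_j})$, and so $\|Z_j\|_{16}=O(\lambda_j^{-1/2})$. By the inequalities of Minkowski and Markov,

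$$\Pr[J=j]\le\Pr[Z_0+\dots+Z_j>c]=O(\lambda_j^{-8}).$$

**Few levels remain after depth $J$.** If the path reaches $R_J$, that cell holds $O(\lambda_J)$ points. This is immediate for $J=0$. Otherwise it follows because $R_{J-1}$ is regular and $\delta_{J-1}\le c$.

Almost surely there are no ties, so each child holds at most $0.9$ of its parent's points. Since $0.9^7<1/2$, the path ends within $7\log_2\lambda_J+O(1)$ further levels. Thus $Y=O(\lambda_J^7)$, a bound that also holds if the path ends before depth $J$. Consequently,

$$\mathbb EY=O\Big(\sum_{j:\,\lambda_j\ge1/2}\lambda_j^{-1}\Big)=O(1).\qquad\square$$

## B. SHRINKING BANDWIDTHS

The experiments in [10] use Scott's rule $h_i=b\,\sigma_i n^{-1/(d+4)}$, where $\sigma_i$ is the sample standard deviation of coordinate $i$ and $b>0$ is fixed. The constant $L$ then grows with $n$. We recover the same rates by choosing $S$ near the query. This argument also allows unbounded support.

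**Theorem 2.** *Let $D$ have a bounded density and finite fourth moments. Use the midpoint rule and a diagonal Gaussian kernel whose bandwidth is either fixed or given by Scott's rule. Suppose (M) holds with constant $M$ outside an event of probability $O(1/n)$. Then the rates of Theorem 1 hold in expectation over the training set and the query.*

*Proof.* Put $h=1$ for a fixed bandwidth and $h=n^{-1/(d+4)}$ for Scott's rule. Outside an event of probability $O(1/n)$, (M) and the following all hold:

- Every $h_i$ is within a constant factor of $h$, by Chebyshev's inequality.
- $X\subseteq[-n,n]^d$, by Markov's inequality.
- Every cube of the grid $h\mathbb Z^d$ holds $O(nh^d)$ points, by Chernoff's bound applied to the polynomially many cubes meeting $[-n,n]^d$.

The exceptional event contributes $O(1)$ to $\mathbb EN$, so assume these properties. For a query $x$, write $\rho(y)=1+|x-y|/h$. The first and third properties give

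$$|\nabla K(x-y)|=O\big(h^{-d-1}\rho(y)^{-d-3}\big),\qquad\sum_{y\in X}\rho(y)^{-d-1}=O(nh^d).\tag{4}$$

Assign each node the cell in which it was created. The *level* of a cell is the number of cuts that produced it. Cells of one level are congruent, have disjoint interiors, and have aspect ratio at most two. Levels strictly increase along a path, and diameters halve every $d$ levels.

Let $hu_v$ be the diameter of the cell of $v$, and let $r_v$ be the minimum of $\rho$ on that cell. For $0<\eta\le1$, choose

$$S=\{v:\ u_v>\min(r_v,\eta r_v^2)\}.$$

**Size of $S$.** At a level with diameter $hu$, membership in $S$ requires $u>\eta$ and $r_v<\max(u,\sqrt{u/\eta})$. The cell then lies within distance $h(2u+\sqrt{u/\eta})$ of $x$. Comparing volumes, there are $O(1+(u\eta)^{-d/2})$ such cells. Summing over the $O(\log(n/\eta))$ levels with $u>\eta$ gives

$$|S|\le C(\log n+\eta^{-d})$$

for a constant $C$.

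**Gaps outside $S$.** If $v\notin S$ holds the training point $y$, then $r_v\le\rho(y)\le2r_v$ and $u_v\le\eta\rho(y)^2$. By (4), the kernel varies over $B_v$ by $O(h^{-d}u_v\rho(y)^{-d-3})$. For fixed $y$, the values $u_v$ of these nodes decay geometrically and sum to $O(\eta\rho(y)^2)$. Therefore

$$\sum_{v\notin S}g(v)=O\Big(\frac{\eta}{nh^d}\sum_{y\in X}\rho(y)^{-d-1}\Big)=O(\eta).$$

For $k\ge3C\log n$, take $\eta=(3C/k)^{1/d}$, so that $|S|<k$. Lemma 1 and (M) give $\Pr[N\ge k]=O(k^{-1/d})$. The smaller values of $k$ contribute $O(\log n)$ to $\mathbb EN$, and summing over $k\le2n$ completes the proof. □
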